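# Which Altruism Improves Congestion? A Classification of Local Rules for Altruistic–Selfish Routing on Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altruists who route by marginal cost can make a network slower than it would be if everyone were selfish. Earlier work seeks the networks on which this cannot happen; here the altruists' behavior is allowed to vary as well. We study nonatomic games with one origin, one destination and convex latencies, in which every route is open to a selfish and an altruistic population. The altruists follow a *local rule*: their cost for an edge is an arbitrary continuous function of the two flows on it, chosen with knowledge of that edge's latency function only. We determine every local rule that never worsens total latency on series-parallel networks. Apart from rules with no effect, these are essentially a two-parameter family, and none gives positive weight to the delay imposed on selfish agents. We also determine the rules under which total latency is nonincreasing in the altruistic fraction, and show that one of them is best in every series-parallel game. Marginal-cost routing is on neither list, contrary to a theorem of Hill and Brown. For networks with two-way edges, none of the effective rules keeps its guarantee on any network that is not series-parallel. Finally, when several sub-populations weigh each other's delays through a symmetric matrix with entries in $[0,1]$, congestion never worsens on series-parallel networks if and only if that matrix is positive semidefinite.

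## I. INTRODUCTION

A growing share of road traffic is routed by software, and the author of that software decides what each vehicle tries to minimize. Since self-interested routing is inefficient, it is tempting to make vehicles *altruistic* by charging each one for the delay it causes to others. If all traffic follows this marginal-cost policy, the resulting flow is optimal [1].

Adoption is rarely complete, however. The remaining selfish drivers react to the altruists, and the outcome can be worse than if nobody had been altruistic. This is known as *perversity* [2]. The usual response is to keep the policy and restrict the network. Perversity is excluded on parallel networks [2] and, for affine latencies, on serially linearly independent networks [3]. Hill and Brown [4] ask when behavior designed to improve congestion is guaranteed to do so. They state that on series-parallel networks with all routes open, adding marginal-cost altruists always weakly lowers total latency.

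A designer usually has more control over the policy than over the roads. We therefore take the conclusion of [4] as a requirement and ask which policies meet it. We assume no parametric form. A policy may assign to an edge any continuous function of its altruistic and selfish flows, and may depend on the edge's latency function in any way.

We prove the following.

1. Theorem 3.1 classifies the local rules that are never perverse on series-parallel networks, and those for which total latency is monotone in the altruistic fraction. Under the best monotone rule, altruists count the delay they cause *to other altruists only*. Marginal-cost altruism is excluded, so the main theorem of [4] fails as stated, but its conclusion holds under this change of behavior.

2. Theorem 3.3 gives the topological limit. A class of two-way networks that contains the two-route networks admits an effective, non-perverse local rule if and only if all its members are series-parallel.

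3. Theorem 3.4 treats several partially altruistic sub-populations, a direction proposed in [4]. A positive semidefinite matrix of mutual concern rules out perversity on series-parallel networks. For symmetric matrices this condition is also necessary.

*Organization:* Section II sets out the model and earlier work. Section III states the results, and Section IV derives the classification from four lemmas. Section V contains the negative examples, and Section VI concludes. The remaining proofs are in the Appendix.

## II. MODEL AND RELATED WORK

### A. Routing Problem

A *network* is a finite undirected multigraph $(V,E)$ with origin $o$ and destination $t$. A *route* is a simple $o$–$t$ path, and every edge lies on some route. Every agent may use every route, so all games here are symmetric and Braess-resistant in the sense of [4].

A network is *series-parallel* if it is a single edge, or is formed by joining two series-parallel networks in series or in parallel. The networks arising in this construction are its *components*. All routes of such a network cross a given edge in the same direction. A *two-route network* consists of two internally disjoint routes of any lengths.

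A *flow* $y$ assigns nonnegative masses to routes. Its total mass is $|y|$, and its load on edge $e$ is $y_e$. Each edge has a latency function $\ell_e$ from a fixed class $\mathcal C$. We assume that $\mathcal C$ contains all posynomials (polynomials with nonnegative coefficients), and that its members are nonnegative, nondecreasing, convex and continuously differentiable on $[0,\infty)$. The results hold for every such class. Define

$$\mathcal L(y)=\sum_e y_e\ell_e(y_e),\qquad \Phi(y)=\sum_e\int_0^{y_e}\ell_e(\xi)\,d\xi,\qquad \Lambda(y)=\min_{\text{routes }p}\ \sum_{e\in p}\ell_e(y_e).$$

These are the total latency, the Beckmann potential, and the latency of a fastest route.

A *selfish flow* $\bar x$ of mass $r>0$ is one that uses only fastest routes. Selfish flows are the minimizers of $\Phi$, and they share the value $\lambda=\Lambda(\bar x)$ [1]. Thus $\mathcal L(\bar x)=r\lambda$.

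### B. Heterogeneous Routing Game

Traffic consists of altruists of mass $r^{\rm a}\ge0$ and selfish agents of mass $r^{\rm s}\ge0$, with $r=r^{\rm a}+r^{\rm s}>0$. Their flows are $x^{\rm a}$ and $x^{\rm s}$, and $x=x^{\rm a}+x^{\rm s}$. A selfish agent pays $\ell_e(x_e)$ on edge $e$.

A *local rule* $c$ assigns to each $\ell\in\mathcal C$ a continuous function $c_\ell:[0,\infty)^2\to\mathbb R$. An altruist pays $c_{\ell_e}(x^{\rm a}_e,x^{\rm s}_e)$ on edge $e$. No regularity in $\ell$ is assumed. As with the network-agnostic tolls of [2], the rule is not told the network or the population masses. Two examples are

$$c^{\rm mc}_\ell(a,s)=\ell(a+s)+(a+s)\,\ell'(a+s),\qquad c^{\rm fl}_\ell(a,s)=\ell(a+s)+a\,\ell'(a+s).$$

The first is the marginal-cost rule of [4]. We call the second the *fleet rule*.

In a *Nash flow*, each population uses only routes that minimize its own cost. Nash flows exist because costs are continuous [5]. They need not be unique, and our guarantees concern all of them.

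### C. Related Work

Chen and Kempe [6] study partial altruists with cost $\ell+\beta x\ell'$. Sekar et al. [3] prove non-perversity for two populations on serially linearly independent networks with affine latencies, and give examples of harm outside their conditions. Yi and Wei [7] give instance-specific conditions on the effect of altruistic agents. These papers fix the form of the altruists' cost.

The closest classification is that of Brown and Marden [2], for tolls that depend only on an edge's latency function and *total* flow. They show that the non-perverse tolls on parallel networks are generalized marginal-cost tolls. They also show that no nontrivial toll is non-perverse on all networks when price sensitivities can approach zero. Our Lemma 4.1 is a version of their necessary condition. The new part of our classification concerns edges shared by both populations.

The fleet rule describes a coalition minimizing its own total delay, a model due to Harker [8]. Coalitions do no worse than selfish routing on parallel links [9], and Bhaskar, Fleischer and Huang [10] prove the same on series-parallel networks. Non-perversity of the fleet rule is thus essentially known, and the induction in our Lemma 4.4 is related to their nesting of players' flows. Monotonicity in the fleet size was shown on parallel links by Wan [11] and by Toso et al. [12], who ask about more general two-terminal networks. We know of no earlier result showing that rules of this kind are the only possibility.

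Cooperation weights between routing players appear in [13]. The use of electrical flows to differentiate a selfish flow is standard; see, for example, [14].

## III. CONTRIBUTION: AMONG LOCAL RULES, ONLY IN-GROUP ALTRUISM SAFELY IMPROVES SERIES-PARALLEL NETWORKS

There are two guarantees that a designer might want.

**Definition 1.** A rule is *safe* on a network if $\mathcal L(x)\le\mathcal L(\bar x)$ for all latencies, all masses and every Nash flow $x$. It is *monotone* on the network if $\mathcal L(x)\le\mathcal L(\tilde x)$ whenever $x$ is a Nash flow of a game and $\tilde x$ is a Nash flow of the game obtained by making a positive mass of its altruists selfish.

A monotone rule is safe, since all the altruists may be made selfish. One way to be safe is to accomplish nothing.

**Definition 2.** A rule is *inert* if, for some $k>0$ and all $\ell,a,s$, we have $c_\ell(a,s)\le k\,\ell(a+s)$, with equality when $s=0$.

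The next family contains the fleet rule.

**Definition 3.** A rule is an *in-group rule* with parameters $\kappa\in(0,1]$ and $\gamma\in[0,\infty)$ if, for some $k>0$ and all $\ell,a,s$,

$$
\begin{aligned}
c_\ell(a,s)/k&=\ell(a+s)+\kappa\,(a-\gamma s)\,\ell'(a+s)&&\text{if }a\ge\gamma s,\\
c_\ell(a,s)/k&\le\ell(a+s)&&\text{if }a<\gamma s.
\end{aligned}\tag{1}
$$

**Theorem 3.1.** *Let $c$ be a local rule.*

*(a) It is safe on every series-parallel network if and only if it is inert or an in-group rule.*

*(b) It is monotone on every series-parallel network if and only if it is inert or an in-group rule with $\kappa=1$.*

*(c) On a series-parallel network, every Nash flow of an inert rule is a selfish flow. In each game on such a network, a Nash flow of the fleet rule has total latency at most that of any Nash flow of any rule in (b) that is not a multiple of the fleet rule.*

The rules start as arbitrary continuous functions, one for each latency function. Safety forces their dependence on $\ell$, their linearity in the two flows, and the sign of the coefficient of $s$. In (1), an altruist gives weight $\kappa$ to the delay of other altruists and weight $-\kappa\gamma\le0$ to the delay of selfish agents. In particular, the rule $\ell+(a+\theta s)\ell'$ is perverse on some series-parallel network for every $\theta>0$.

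**Corollary 3.2.** *Let $c$ be safe on every series-parallel network.*

*(i) If $c_\ell(a,s)$ depends only on $\ell$ and $a+s$, then $c_\ell(a,s)=k\,\ell(a+s)$.*

*(ii) In every Nash flow on a series-parallel network, each population present has average latency at most $\lambda$.*

So a useful safe rule must distinguish the two kinds of traffic, and it never makes the altruists worse off as a group. The next theorem shows that the class of networks cannot be enlarged.

**Theorem 3.3.** *Let $\mathcal N$ be a class of (undirected) networks containing all two-route networks. Some local rule that is not inert is safe on every member of $\mathcal N$ if and only if every member of $\mathcal N$ is series-parallel.*

Finally, consider $n$ sub-populations with masses $r_1,\dots,r_n\ge0$ and a *concern matrix* $K\in[0,1]^{n\times n}$. An agent of type $i$ pays

$$\ell_e(x_e)+\ell_e'(x_e)\sum_jK_{ij}x_e^j\tag{2}$$

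on edge $e$. Nash flows and safety are defined as before.

**Theorem 3.4.** *If $K+K^\top$ is positive semidefinite, then $K$ is safe on every series-parallel network. If $K$ has a negative principal minor, then it is unsafe on two parallel edges with affine latencies. Hence a symmetric $K$ is safe on every series-parallel network if and only if it is positive semidefinite.*

The case $K=I$ is the theorem of [10]. For arbitrary altruism levels $\beta_i\in[0,1]$, the matrix $K_{ij}=\min\{\beta_i,\beta_j\}$ is positive semidefinite, being the Gram matrix of the indicators of $[0,\beta_i]$. Each type on its own then behaves as in [6], and every mixture of types is safe on series-parallel networks.

## IV. PROOF OF THEOREM 3.1

The argument has four parts.

1. Lemma 4.1 determines the rule on edges without selfish traffic.
2. Lemma 4.2 uses such edges to compare the rule's values on shared edges.
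3. Lemma 4.3 shows that these comparisons force the form (1).
4. Lemma 4.4 shows that Nash flows of in-group rules minimize an explicit function.

The lemmas are proved in the Appendix. Dividing a rule by a positive constant does not change its Nash flows. Define the *surcharge*

$$h_\ell(a,s)=c_\ell(a,s)-\ell(a+s).$$

**Lemma 4.1.** *Let $c$ be safe on every two-route network. After dividing $c$ by a positive constant, there is $\kappa\in[0,1]$ such that*

$$h_\ell(a,0)=\kappa a\,\ell'(a)\quad\text{for all }\ell,a.\tag{3}$$

*Moreover, $h_\ell(a,s)\le0$ whenever $\kappa\,\ell'(a+s)=0$. In particular, $c$ is inert if $\kappa=0$.*

Now suppose that $c$ is so normalized and $\kappa>0$. A *loaded edge* is a triple $(\ell,a,s)$ with $a+s>0$. It has latency $\ell(a+s)$, slope $R=\ell'(a+s)$ and surcharge $h_\ell(a,s)$.

For $m,\rho,R>0$ and an integer $d>Rm/\rho$, the posynomial

$$\ell(y)=\rho-\frac{Rm}{d}+\frac{Rm}{d}\Big(\frac ym\Big)^d\tag{4}$$

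has value $\rho$ and slope $R$ at $m$. A *probe* is such an edge carrying altruists of mass $m$ and no selfish agents. By (3) its surcharge is $\kappa mR$. Probes therefore exist with any prescribed positive load, latency and surcharge.

A *block* $B$ is a finite set of parallel loaded edges such that:

- all edges have the same latency, and some edge carries altruists;
- altruists use only edges of least surcharge, whose value we denote by $h_B$;
- all slopes are positive, unless $B$ is a single edge.

Its *resistance* $R_B$ is $(\sum_{e\in B}1/R_e)^{-1}$, which for a single edge means its slope.

**Lemma 4.2.** *Let $c$ be safe on every series-parallel network, with $\kappa>0$. Suppose that blocks $A$ and $B$ carry the same altruistic mass and the same selfish mass, and that $B$ contains a probe. Then*

$$h_AR_B\ge h_BR_A.\tag{5}$$

The ratio $h_B/(\kappa R_B)$ is the mass of traffic whose delay the altruists take into account in $B$. Applied in both directions, the lemma says that this mass is the same in consecutive blocks containing probes. It must therefore behave like a conserved flow, which leads to linearity.

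**Lemma 4.3.** *A rule that is safe on every series-parallel network and has $\kappa>0$ is an in-group rule.*

The converse rests on a variational principle.

**Lemma 4.4.** *Let $x$ be a Nash flow on a series-parallel network. Under an inert rule, $x$ is a selfish flow. Under an in-group rule, $x$ minimizes*

$$F(y)=(1-\kappa)\Phi(y)+\kappa\big[\mathcal L(y)-\sigma\Lambda(y)\big],\qquad \sigma=\min\{r,(1+\gamma)r^{\rm s}\},\tag{6}$$

*over all flows $y$ of mass $r$, and $x$ is a selfish flow if $\sigma=r$.*

*Proof of Theorem 3.1:* Lemmas 4.1 and 4.3 give necessity in (a). By Lemma 4.4, inert rules produce only selfish flows, so they are safe and monotone.

Consider an in-group rule. If $\sigma=r$, then $\mathcal L(x)=\mathcal L(\bar x)$. Otherwise, $F(x)\le F(\bar x)$ and $\Phi(x)\ge\Phi(\bar x)$ give

$$\mathcal L(x)-\sigma\Lambda(x)\le(r-\sigma)\lambda.\tag{7}$$

Since $\Lambda(x)\le\mathcal L(x)/r$, the left side is at least $(1-\sigma/r)\mathcal L(x)$. Hence $\mathcal L(x)\le r\lambda$, which completes (a).

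Let $\kappa=1$, and let $x$ and $\tilde x$ minimize (6) for parameters $\sigma<\tilde\sigma$. Comparing each minimizer with the other gives

$$\sigma\big[\Lambda(\tilde x)-\Lambda(x)\big]\ \le\ \mathcal L(\tilde x)-\mathcal L(x)\ \le\ \tilde\sigma\big[\Lambda(\tilde x)-\Lambda(x)\big].$$

The outer terms show that $\Lambda(\tilde x)\ge\Lambda(x)$, and then the first inequality gives $\mathcal L(\tilde x)\ge\mathcal L(x)$.

Making altruists selfish strictly increases $\sigma$ unless $\sigma=r$ already, in which case both flows are selfish. So these rules are monotone. Section V-B shows that no in-group rule with $\kappa<1$ is monotone. With (a), this proves (b).

Increasing $\gamma$ also strictly increases $\sigma$, unless $\sigma=0$ (both flows are optimal) or $\sigma=r$ (both are selfish). Thus $\gamma=0$ is best among the rules with $\kappa=1$. It is no worse than an inert rule by (a). This proves (c). ∎

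*Proof of Corollary 3.2:* Take $k=1$. For (i), every rule in Theorem 3.1(a) has $h_\ell(0,s)\le0$. By assumption $h_\ell(0,s)=h_\ell(s,0)=\kappa s\ell'(s)$. So $\kappa=0$, and $h_\ell(a,s)=h_\ell(a+s,0)=0$.

Part (ii) is immediate if $x$ is a selfish flow. Otherwise (7) holds, and $\Lambda(x)\le\mathcal L(x)/r\le\lambda$. The altruists' total latency is

$$\mathcal L(x)-r^{\rm s}\Lambda(x)\le(r-\sigma)\lambda+(\sigma-r^{\rm s})\Lambda(x)\le r^{\rm a}\lambda.\qquad∎$$

## V. OTHER RULES AND OTHER NETWORKS ADMIT PERVERSE OUTCOMES

### A. Marginal-cost altruism

The failure of the marginal-cost rule can be checked directly. Join a parallel pair $e_1,e_2$ in series with a parallel pair $e_3,e_4$, and place $e_5$ in parallel with the whole. Let $r^{\rm a}=1$ and $r^{\rm s}=12$.

| | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ |
|---|---|---|---|---|---|
| $\ell_e(y)$ | $4y$ | $4y+12$ | $y$ | $3y+2$ | $y+12$ |
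| $x_e$ | 4 | 1 | 4 | 1 | 8 |
| latency at $x$ | 16 | 16 | 4 | 5 | 20 |
| marginal cost at $x$ | 32 | 20 | 8 | 8 | 28 |
| $\bar x_e$ | 119/30 | 29/30 | 21/5 | 11/15 | 121/15 |

In $x$, the altruists use $(e_2,e_4)$, and the selfish agents use $(e_1,e_3)$ and $e_5$. The table shows that $x$ is a Nash flow with $\mathcal L(x)=261$. At $\bar x$ every route has latency $301/15$, so $\mathcal L(\bar x)=261-2/15$.

Theorem 3.1 of [4] permits any mass $\varepsilon\in(0,1)$ of these altruists to become selfish. As $\varepsilon\to1$, every limit of the resulting Nash flows is a selfish flow, so their total latency eventually falls below $261$. Rescaling to unit mass gives a counterexample to that theorem. The selfish route $(e_1,e_3)$ loses flow, contrary to Lemma 4.3 of [4].

### B. In-group rules with $\kappa<1$

Fix $\kappa\in(0,1)$ and $\gamma\ge0$. Join $e_1$ in series with a parallel pair $e_2,e_3$, and place $e_4$ in parallel with the whole. For $\delta\in(0,1)$ and $M>0$, put $R=(4-\delta)/M$ and

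$$\ell_1(y)=1+y,\qquad \ell_2(y)=y^2,\qquad \ell_3(y)=1+2\kappa,\qquad \ell_4(y)=(1+\kappa)\delta+Ry.$$

When all $M+2$ units of traffic are altruistic, the loads $(2,1,1,M)$ give every route cost $4+4\kappa$ and so form a Nash flow. The route $(e_1,e_2)$ is strictly fastest.

Make a small mass $\varepsilon$ selfish, place it on that route, and put $\sigma=(1+\gamma)\varepsilon$. The altruists remain indifferent among all routes when

$$x_2^2+2\kappa x_2(x_2-\sigma)=1+2\kappa,\qquad (1+\kappa)(1+R)(x_1-2)=\kappa\sigma,$$

with $x_3=x_1-x_2$ and $x_4=M+2-x_1$. For small $\sigma$ these equations define a Nash flow that depends smoothly on $\sigma$.

At $\sigma=0$, the marginal costs of the four edges are $5$, $3$, $1+2\kappa$ and $8-(1-\kappa)\delta$. Therefore

$$\frac{d\mathcal L}{d\sigma}\Big|_{\sigma=0}=\kappa(1-\kappa)\left[\frac{2}{1+2\kappa}-\frac{2-\delta}{(1+\kappa)(1+R)}\right].$$

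This is negative for small $\delta$ and large $M$. Making altruists selfish then lowers total latency, so the rule is not monotone.

### C. Networks that are not series-parallel

*Proof of Theorem 3.3:* If every member of $\mathcal N$ is series-parallel, use the fleet rule. Conversely, let $c$ be safe on two-route networks and not inert. By Lemma 4.1 we may assume (3) with $\kappa>0$. We show that $c$ is unsafe on any network that is not series-parallel.

Such a network contains a subdivided Wheatstone network whose terminals $o',t'$ are joined to $o,t$ by disjoint, possibly empty, paths [15, Proposition 1]. Call its five arms $o'u$, $o'v$, $ut'$, $vt'$ and $uv$. Give one edge of each arm the following latency:

$$o'u:\ y,\qquad vt':\ y,\qquad uv:\ 1,\qquad o'v:\ a_1+s+1,\qquad ut':\ a_2+s+1.$$

The constants $a_1,a_2,s>0$ are chosen below. The remaining edges of this subgraph have latency zero. All edges outside it have a constant latency so large that, by (3), neither population wants to use them.

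Send selfish mass $s$ along $o'uvt'$. Send altruistic masses $a_1$, $a_2$ and $s$ along $o'ut'$, $o'vt'$ and $o'vut'$, respectively. The arms $o'v$ and $ut'$ carry only altruists and have zero surcharge. Let $T_1(a_1,s)$, $T_2(a_2,s)$ and $\theta(s)$ be the total surcharges on $o'u$, $vt'$ and $uv$.

These functions are continuous, with $T_i(a,0)=\kappa a$ and $\theta(0)=0$. For small $s>0$ we have $|\theta|<1$, and the intermediate value theorem gives $a_i\in(0,3/\kappa)$ with $T_i(a_i,s)=2+\theta$. Put $\rho=a_1+a_2+2s+1$. Omitting the paths common to all four routes, we obtain:

| | $o'uvt'$ | $o'ut'$ | $o'vt'$ | $o'vut'$ |
|---|---|---|---|---|
| latency | $\rho$ | $\rho$ | $\rho$ | $\rho+2$ |
| altruistic cost | $\rho+4+3\theta$ | $\rho+2+\theta$ | $\rho+2+\theta$ | $\rho+2+\theta$ |

This is a Nash flow with total latency $r\rho+2s$. Sending instead $a_1+s$ along $o'ut'$ and $a_2+s$ along $o'vt'$ leaves every edge latency unchanged. It gives a selfish flow with total latency $r\rho$, so $c$ is unsafe. ∎

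This proof uses the bridge $uv$ in both directions. If all edges are one-way, the same computation works on the Wheatstone network with one extra $o$–$t$ edge of constant latency $\rho+2+\theta$, which takes the place of the route $o'vut'$. Thus a local rule that is safe on all directed networks must also be inert.

## VI. CONCLUSIONS

We have classified the local rules under which altruists never worsen, or monotonically improve, congestion among selfish traffic on series-parallel networks. The effective rules give no positive weight to the delay of selfish agents, and the fleet rule is the best monotone one. On two-way networks, their guarantees hold exactly on the series-parallel class.

Three questions remain open. The classification does not cover rules that know the population masses. Theorem 3.3 does not identify the individual one-way networks on which the fleet rule is safe. For nonsymmetric concern matrices, Theorem 3.4 leaves a gap between its two conditions.

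## APPENDIX

We write $\iota$ for the latency function $\iota(y)=y$.

### Proof of Lemma 4.1

First let all agents be altruists, on two disjoint routes $P$ and $Q$ with loads $m,m'>0$. If $P$ costs no more than $Q$, move traffic from $Q$ to $P$ until the costs agree or $Q$ is empty. By continuity this ends at a Nash flow. Its load on $P$ is at least $m$, and exceeds $m$ if $P$ was strictly cheaper.

*Constant latencies.* Let $P$ have $j$ edges of constant latency $b>0$, and let $Q$ have $j'$ edges of constant latency $b'>0$, where $jb>j'b'$. Any flow that uses $P$ is worse than the selfish flow. Safety therefore forces

$$j\,c_b(m,0)>j'c_{b'}(m',0).$$

Taking $b=b'$, $m=m'$, $j=2$ and $j'=1$ gives $c_b(m,0)>0$. Letting $j/j'$ decrease to $b'/b$ gives $c_b(m,0)/b\ge c_{b'}(m',0)/b'$. By symmetry this ratio is a constant $k>0$. Divide $c$ by $k$.

*General latencies.* For arbitrary $P$, put

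$$\tau(P)=\sum_{e\in P}m\ell_e'(m),\qquad h(P)=\sum_{e\in P}h_{\ell_e}(m,0),$$

and define $\tau(Q)$ and $h(Q)$ using $m'$. We claim that

$$\tau(P)>\tau(Q)\ \Longrightarrow\ h(P)\ge h(Q).\tag{8}$$

Append a positive constant edge to each route so that the two latencies agree. This changes neither $\tau$ nor $h$, and it allows a route to be empty beforehand. The loads now form a selfish flow. Total latency is convex in the load on $P$, with derivative $\tau(P)-\tau(Q)>0$ at $m$. If $h(P)<h(Q)$, some Nash flow has a larger load on $P$, contradicting safety. This proves (8).

Put $\kappa=h_\iota(1,0)$. Comparing one edge $\iota$ at load $1$ with an empty route gives $\kappa\ge0$.

Fix $\ell$ and $a>0$. Let $P$ consist of $j$ copies of $\ell$ and one copy of $\iota$, at load $a$. Let $Q$ consist of $j'$ copies of $\iota$ at load $1$, so that $\tau(Q)=j'$ and $h(Q)=\kappa j'$. Apply (8) with $j'$ the largest integer strictly below $\tau(P)$. Apply it again, with the routes exchanged, for the smallest integer strictly above $\tau(P)$. This gives $|h(P)-\kappa\tau(P)|\le\kappa$. Dividing by $j$ and letting $j\to\infty$ proves (3) for $a>0$. The case $a=0$ follows by continuity.

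To see that $\kappa\le1$, route unit mass over parallel edges with latencies $y$ and $2$. The selfish flow uses only the first edge and is the unique optimum. If $\kappa>1$, the Nash flow of the altruists uses the second edge as well, contradicting safety.

*Shared edges.* Suppose that $s>0$, $h=h_\ell(a,s)>0$ and $\kappa\ell'(X)=0$, where $X=a+s$. Place beside the loaded edge $(\ell,a,s)$ a second edge carrying altruists of mass $m$:

- if $\ell'(X)=0$, give it the constant latency $\ell(X)+h$;
- otherwise $\kappa=0$, and we take $m=1$ and latency $(\ell(X)+h)y^d$.

In both cases its latency and its altruistic cost equal $\ell(X)+h$. The loads form a Nash flow with total latency $(X+m)\ell(X)+mh$.

In the first case, $\lambda\le\ell(X+m)=\ell(X)+o(m)$, which contradicts safety for small $m$.

In the second case, let $\delta\in(0,1)$. A selfish flow puts at most $X+\delta$ on the first edge or at most $1-\delta$ on the second. Hence

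$$\lambda\le\max\{\ell(X+\delta),\ (\ell(X)+h)(1-\delta)^d\}.$$

For small $\delta$ and large $d$, this is less than $\ell(X)+h/(X+1)$, again contradicting safety. ∎

### Proof of Lemma 4.2

Let $(a,s)$ be the common masses. Since $B$ contains a probe, its latency, $h_B$ and $R_B$ are all positive. Choose $j\ge1$ with $T=h_A+jh_B>0$. Join $A$ and $j$ copies of $B$ in series, and put $R=R_A+jR_B$.

In parallel with this chain, place a probe $g$ with load $M$, surcharge $T$, and the same latency $\lambda_0$ as the chain. Its slope is $R_g=T/(\kappa M)$. All routes have latency $\lambda_0$, and altruists use only routes of least surcharge. The loads $x$ therefore form a Nash flow of mass $r=M+a+s$.

Let $f$ be a probe in one copy of $B$, so that $R_f=h_B/(\kappa x_f)$. Using (4) with $d$ fixed, raise its latency at $x_f$ by a small $\varepsilon>0$ and lower its slope there by $\varepsilon/(\kappa x_f)$. By (3), its altruistic cost is unchanged. No selfish agent uses $f$, and it has become slower. So $x$ is still a Nash flow, and its total latency is $r\lambda_0+\varepsilon x_f$.

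We next compute the selfish latency $\lambda(\varepsilon)$ of the modified instance. Orient the edges from $o$ to $t$. A flow $y$ gives all routes equal latency exactly when $\sum_e w_e\ell_e(y_e)=0$ for every signed circulation $w$. At $\varepsilon=0$, the flow $x$ solves these equations.

Their Jacobian is the quadratic form $\sum_eR_ew_e^2$ on circulations. It is positive definite because at most one edge has slope zero. The implicit function theorem gives a differentiable solution $y(\varepsilon)$ of mass $r$ with $y(0)=x$. All its loads are positive for small $\varepsilon$, so it is a selfish flow.

Let $\varphi$ be the unit electrical flow for the resistances $R_e$. By the series and parallel laws,

$$\varphi_f=\frac{R_g}{R_g+R}\cdot\frac{R_B}{R_f}.$$

Differentiating $\lambda(\varepsilon)=\sum_e\varphi_e\ell_e(y_e(\varepsilon))$, in which $\ell_f$ also depends on $\varepsilon$, gives

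$$\lambda'(0)=\varphi_f+\sum_e\varphi_eR_e\,y_e'(0)=\varphi_f.$$

The sum vanishes because $R_e\varphi_e$ is a potential difference and $y'(0)$ is a circulation.

Safety requires $r\lambda_0+\varepsilon x_f\le r\lambda(\varepsilon)$, and hence $x_f\le r\varphi_f$. Substituting for $\varphi_f$ and $R_f$ gives

$$h_B\le\frac{\kappa\,rR_g}{R_g+R}\,R_B.$$

As $M\to\infty$, we have $R_g\to0$ and $\kappa rR_g\to T$. Thus $h_B(R_A+jR_B)\le(h_A+jh_B)R_B$, which is (5). ∎

### Proof of Lemma 4.3

*An invariant of blocks.* For a block $B$ that contains a probe and has masses $(a,s)$ with $s>0$, put

$$D(B)=a-\frac{h_B}{\kappa R_B}.$$

Such blocks exist for every $s>0$. Indeed, $h_\iota(1,s/j)>0$ for large $j$ by continuity, so we may take $j$ copies of $(\iota,1,s/j)$ together with a probe.

Adding a probe of load $m$, with the block's latency and surcharge, increases both terms of $D(B)$ by $m$. It therefore leaves $D(B)$ unchanged. Given two such blocks with the same $s$, equalize their altruistic masses in this way and apply Lemma 4.2 in both directions. This shows that $D(B)$ depends only on $s$. Call its value $\psi(s)$.

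*Positive surcharges.* Suppose that $h_\ell(a,s)>0$ with $s>0$. By Lemma 4.1, $\ell'(a+s)>0$. Then $\ell(a+s)>0$ too, since otherwise $\ell$ would vanish on $[0,a+s]$. So this edge forms a block with a probe of the same latency and surcharge. Evaluating $D$ on that block gives

$$h_\ell(a,s)>0\ \Longrightarrow\ h_\ell(a,s)=\kappa\,\ell'(a+s)\,\big(a-\psi(s)\big).\tag{9}$$

In particular, $h_\ell(a,s)\le0$ whenever $a\le\psi(s)$.

*The formula holds for all $a>\psi^+=\max\{\psi(s),0\}$.* Consider $\ell=\iota$ first. For all large $a$, there is a block with a probe and masses $(a,s)$. Comparing it with the single edge $A=(\iota,a,s)$ in Lemma 4.2 shows that $h_\iota(a,s)>0$.

Let $a_0\ge0$ be the least number such that $h_\iota(\cdot,s)>0$ on $(a_0,\infty)$. On this interval $h_\iota(a,s)=\kappa(a-\psi(s))$, by (9). If $a_0>0$, continuity and minimality give $h_\iota(a_0,s)=0$, so $a_0=\psi(s)$. In either case $a_0\le\psi^+$.

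Now take any $\ell$ and any $a>\psi^+$. Choose $a'\in(\psi^+,a)$, and form $B$ from $(\iota,a',s)$ and a probe of load $a-a'$. Lemma 4.2 with $A=(\ell,a,s)$ gives

$$h_\ell(a,s)\ge\kappa\,\ell'(a+s)\big(a-\psi(s)\big).$$

Equality follows from (9) if $\ell'(a+s)>0$, and from Lemma 4.1 otherwise. By continuity it extends to $a=\psi^+$.

*The function $\psi$ is nonnegative.* If $\psi(s)<0$, then $h_\iota(0,s)=\kappa|\psi(s)|$. Form a block from $(\iota,0,s)$ and a probe with surcharge $\kappa|\psi(s)|/2$. This is allowed because the first edge carries no altruists. For this block $D=\psi(s)/2\ne\psi(s)$, a contradiction.

*The function $\psi$ is additive.* Given $s_1,s_2>0$, put $a_i=\psi(s_i)+1$. Choose posynomials $\ell_i$ with value $1$ and slope $1$ at $a_i+s_i$. Both loaded edges $(\ell_i,a_i,s_i)$ have surcharge $\kappa$. Together with a probe they form a block, so

$$\psi(s_1+s_2)=a_1+a_2-2=\psi(s_1)+\psi(s_2).$$

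A nonnegative additive function on $(0,\infty)$ is nondecreasing, and hence linear. Thus $\psi(s)=\gamma s$ with $\gamma\ge0$. Together with (3), this gives (1). ∎

### Proof of Lemma 4.4

Take $k=1$. Write $\ell_e$, $R_e$, $h_e$ and $c_e=\ell_e+h_e$ for the latency, slope, surcharge and altruistic cost at the Nash flow $x$. For a component $H$, let $\Lambda_H$ be its least route latency and $\Gamma_H$ its least altruistic route cost.

Call a flow $y$ on $H$ *fastest* if $\sum_ey_e\ell_e=|y|\Lambda_H$, and *cheapest* if $\sum_ey_ec_e=|y|\Gamma_H$. Because all routes are open, $x$ restricts to a Nash flow on every component. So if $H$ joins $H_1$ and $H_2$ in parallel, then $\Lambda_{H_i}=\Lambda_H$ when selfish agents use $H_i$, and $\Gamma_{H_i}=\Gamma_H$ when altruists do.

*Inert rules.* We show by induction that $x$ is fastest on each component. Only a parallel branch $H_i$ used by altruists alone needs attention. All surcharges on $H_i$ vanish and the others are nonpositive, so $\Lambda_{H_i}=\Gamma_{H_i}=\Gamma_H\le\Lambda_H$.

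*In-group rules.* Let $H$ carry masses $(a_H,s_H)$, and put $z_H=a_H-\gamma s_H$. We prove two statements by induction.

**(A)** If $z_H\le0$, then $h_e\le0$ throughout $H$, and $x$ is fastest on $H$.

**(B)** If $z_H\ge0$, then $x$ is cheapest on $H$. Moreover, there is a flow $u$ on $H$ with $|u|=z_H$ and $0\le u_e\le x_e$, such that $h_e=\kappa R_eu_e$ throughout $H$ and $x-u$ is fastest on $H$.

For a single edge, both follow from (1). For a series connection, both parts have the same $z$, and the statements carry over by concatenation. For a parallel connection, abbreviate the subscript $H_i$ to $i$. Up to symmetry there are three cases.

*Case 1: $z_1,z_2\le0$.* A branch that carries traffic must carry selfish traffic, so $\Lambda_i=\Lambda_H$. This gives (A).

*Case 2: $z_1,z_2\ge0$.* Combine the flows $u$ of the two branches. In branch $i$, the flow $x-u$ has mass $(1+\gamma)s_i$. It is nonzero only if $\Lambda_i=\Lambda_H$, so $x-u$ is fastest on $H$.

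If $a_i>0$, then $\Gamma_i=\Gamma_H$. If $a_i=0<s_i$, then $z_i=0$, so $u$ and $h$ vanish on $H_i$. Since $h\ge0$ on $H$, we get $\Gamma_i=\Lambda_i=\Lambda_H\le\Gamma_H$. Hence $x$ is cheapest, which gives (B).

*Case 3: $z_1>0>z_2$.* Altruists use $H_1$ and selfish agents use $H_2$. By induction $h\ge0$ on $H_1$ and $h\le0$ on $H_2$, so

$$\Gamma_1\le\Gamma_2\le\Lambda_2\le\Lambda_1\le\Gamma_1.$$

All four numbers are equal. On $H_1$ the flow $x$ is cheapest, so $\sum_ex_ec_e\le\sum_ex_e\ell_e$ there. On $H_2$ it is fastest, so the reverse inequality holds there. The signs of $h$ now force $h_e=0$ on every used edge. Unused edges have $h_e=0$ by (1).

Thus $x$ is both fastest and cheapest on $H$, and (A) holds. If $z_H\ge0$, multiply the flow $u$ of $H_1$ by $z_H/z_1\in[0,1]$ and extend it by zero on $H_2$. This gives (B) and completes the induction.

*The variational principle.* For the whole network, $z=r-(1+\gamma)r^{\rm s}$. If $z\le0$, then $\sigma=r$, and $x$ is a selfish flow by (A). It minimizes $\Phi$ and makes the nonnegative function $\mathcal L-r\Lambda$ vanish, so it minimizes $F$.

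If $z>0$, take $u$ from (B) and put $w=x-u$, a flow of mass $\sigma$. For every edge and every $y_e\ge0$,

$$(y_e-w_e)\ell_e(y_e)-u_e\ell_e(x_e)\ \ge\ \big[\ell_e(x_e)+R_eu_e\big](y_e-x_e).\tag{10}$$

To check this, rewrite it as

$$(y_e-w_e)\big[\ell_e(y_e)-\ell_e(x_e)\big]\ge u_eR_e(y_e-x_e).$$

If $y_e\ge w_e$, convexity bounds the left side below by $(y_e-w_e)R_e(y_e-x_e)$, which exceeds the right side by $R_e(y_e-x_e)^2$. If $y_e<w_e\le x_e$, the left side is nonnegative and the right side is nonpositive.

Define

$$\hat F(y)=(1-\kappa)\Phi(y)+\kappa\Big[\mathcal L(y)-\sum_ew_e\ell_e(y_e)\Big].$$

For any flow $y$ of mass $r$, inequality (10) and the convexity of $\Phi$ give

$$\hat F(y)-\hat F(x)\ge\sum_ec_e(y_e-x_e)\ge0,$$

where the last step holds because $x$ is cheapest. Also $\sum_ew_e\ell_e(y_e)\ge\sigma\Lambda(y)$, with equality at $y=x$ because $w$ is fastest. Therefore $F(y)\ge\hat F(y)\ge\hat F(x)=F(x)$. ∎

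### Proof of Theorem 3.4

*Sufficiency.* Let $x$ be a Nash flow, put $R_e=\ell_e'(x_e)$, and let $S$ be the set of edges used by a selfish flow $\bar x$. We first construct a unit flow $\varphi$ supported in $S$, and numbers $v_e\ge0$, such that:

- $v_e=R_e\varphi_e$ for all $e\in S$;
- $v$ has the same sum $\nu$ along every route of the network.

Use induction over the components used by $\bar x$. For an edge, take $\varphi_e=1$ and $v_e=R_e$. For a series connection, concatenate. For two used parallel branches with sums $\nu_1,\nu_2$, scale their pairs $(\varphi,v)$ by $p_1,p_2\ge0$, where $p_1+p_2=1$ and $p_1\nu_1=p_2\nu_2$. If only the first branch is used, set $\varphi=0$ on the second, with $v=\nu_1$ on the edges leaving its origin and $v=0$ on its other edges.

Every flow $y$ satisfies $\sum_ev_ey_e=\nu|y|$. Every route inside $S$ has latency $\lambda$ at $\bar x$. Writing $C=\sum_e\varphi_e\ell_e(x_e)$ and using convexity, we get

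$$\lambda=\sum_e\varphi_e\ell_e(\bar x_e)\ge C+\sum_{e\in S}v_e(\bar x_e-x_e)=C+\sum_{e\notin S}v_ex_e.\tag{11}$$

Put $X_e=(x_e^1,\dots,x_e^n)^\top$ and $m=(r_1,\dots,r_n)^\top$. At the costs (2), type $i$ weakly prefers $x^i$ to $r_i\varphi$. Summing over $i$ gives

$$\mathcal L(x)+\sum_eR_eX_e^\top KX_e\le rC+\sum_{e\in S}v_e\,m^\top KX_e.\tag{12}$$

For $e\notin S$, we have $R_eX_e^\top KX_e\ge0$. For $e\in S$, expanding $R_e(X_e-\varphi_em)^\top K(X_e-\varphi_em)\ge0$ gives

$$R_eX_e^\top KX_e\ge v_e\big[m^\top KX_e+X_e^\top Km-\varphi_e\,m^\top Km\big].$$

Insert these bounds into (12), and use $\sum_ev_e\varphi_e=\nu$ and $\sum_ev_eX_e=\nu m$. The result is

$$\mathcal L(x)\le rC+\nu\,m^\top Km-\sum_{e\in S}v_eX_e^\top Km=rC+\sum_{e\notin S}v_eX_e^\top Km.$$

Every entry of $Km$ is at most $r$, so $X_e^\top Km\le rx_e$. By (11), $\mathcal L(x)\le r\lambda$.

*Necessity.* We use the standard sign-reversal argument for matrices with a negative principal minor. The corresponding principal submatrix has a negative real eigenvalue. Extending an eigenvector by zeros gives $w\ne0$ with $w_i(Kw)_i<0$ whenever $w_i\ne0$. After a small perturbation within its support, and possibly a change of sign, we may assume that $W=\sum_iw_i>0$.

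Let $r_i=2|w_i|$, and take two parallel edges with latencies $y+\varepsilon$ and $y+2W$. Put the types with $w_i>0$ on the first edge and the others on the second. Then $X_1-X_2=2w$ and $x_1-x_2=2W$.

For type $i$, the cost of the first edge minus that of the second is $\varepsilon+2(Kw)_i$. So this is a Nash flow for small $\varepsilon>0$, with total latency $rx_1+\varepsilon x_1$. The selfish flow moves mass $\varepsilon/2$ to the second edge and has total latency $r(x_1+\varepsilon/2)$. The Nash flow is worse by $\varepsilon(x_1-r/2)=\varepsilon W>0$.

Finally, a symmetric matrix is positive semidefinite exactly when it has no negative principal minor. ∎
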